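\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A sharp memory-redundancy exponent for deterministic two-way multi-pass compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

A compressor learns the statistics of a file as it reads, and whatever it has no room to remember it pays for in extra output. When the file is on a disk there are two obvious remedies: we can read it several times, or we can rearrange it with the help of other disks. It is natural to ask how much a bit of memory, a pass and a second disk are each worth. The usual measure is redundancy, the number of bits by which the encoding of a string $s$ of length $n$ exceeds $nH_k(s)$, where $H_k$ is the $k$th-order empirical entropy. For one pass and a small fixed model this is a question about finite-state machines, and Meron and Feder~\cite{MF04} proved bounds for binary predictors that decay polynomially in the number of states. For contexts whose length grows with $n$, the starting point is a theorem of Gagie~\cite{Gag07a}:

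\begin{theorem}[Gagie]\label{thm:old}
Fix the alphabet size $\sigma$ and constants $0<\alpha<1$ and $\epsilon>0$. There is a one-pass, linear-time encoder with $O(n^\alpha)$ bits of memory whose redundancy is $O(\sigma^k n^{1-\alpha+\epsilon})$ for all $k$ at once. When $k=\lceil(\alpha+\epsilon/2)\log_\sigma n\rceil$, no one-pass encoder with that much memory encodes every $s$ in $O(nH_k(s)+\sigma^k n^{1-\alpha-\epsilon})$ bits.
\end{theorem}

Gagie later extended the lower bound to $p$ passes over one read/write stream with $m$ bits of memory~\cite{Gag07b,Gag12}. His argument uses periodic strings and needs $\sigma^k$ to be larger than $pm$. He asked whether extra passes over one stream help at all~\cite[Open Problem~1]{Gag12}. He also showed that $O(\log n)$ passes over a constant number of streams suffice for very good compression, and left open whether that many are necessary.

We strengthen Theorem~\ref{thm:old} in both directions, for deterministic encoders and alphabets of constant size. Let $D=(\sigma-1)\sigma^k$, the number of free parameters of a $k$th-order Markov source. Theorem~\ref{thm:main} shows that, for a given $k$ and with $p$ passes back and forth over one stream, the best worst-case redundancy is
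\[
 n\cdot 2^{-(1+o(1))\,pm/D},
\]
provided $m/\log n$ and $pm/D$ tend to infinity and $pm/D$ is at most a constant proper fraction of $\log(n/\sigma^k)$. Thus redundancy falls exponentially with memory, and passes and memory are interchangeable even in the leading constant of the exponent. For one pass and $m=n^\alpha$, this whole curve lies inside the $n^\epsilon$ gap of Theorem~\ref{thm:old}. Theorem~\ref{thm:streams} shows that the lower bound of Theorem~\ref{thm:old} remains true with any constant number of read/write streams and $o(\log n)$ passes, which is best possible.

Our alphabet is $\Sigma=\{0,\ldots,\sigma-1\}$ with $\sigma\ge2$, logarithms are binary, and $N=\sigma^k$. The context of a position $t>k$ is the $k$-tuple preceding it. For $k\le a\le b\le n$, let $Z_{a,b}(wx)$ be the number of positions in $(a,b]$ with context $w$ and character $x$. For any vector $z$ indexed by $\Sigma^{k+1}$ we write $z(w)=\sum_x z(wx)$. With $Z=Z_{k,n}$, empirical entropy (see~\cite{Man01}) is defined by
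\[
 nH_k(s)=\sum_{w,x}Z(wx)\log\frac{Z(w)}{Z(wx)} .
\]
We call $z$ \emph{balanced} if its coordinates are non-negative integers and $|z(w)-\sum_x z(xw)|\le1$ for every $w$. Every $Z_{a,b}$ is balanced. A \emph{kernel} $\rho$ gives a distribution $\rho(\cdot|w)$ on $\Sigma$ for each context $w$. The \emph{score} $S_\rho(z)\in\mathbb{R}^D$ has coordinates $z(wx)-\rho(x|w)z(w)$ for $x\ne0$.

We need three standard facts. First, Pinsker's inequality in each context, followed by the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:pinsker}
 nH_k(s)\le\sum_{w,x}Z(wx)\log\frac1{\rho(x|w)}-\frac{\|S_\rho(Z)\|_1^2}{2n}
\end{equation}
for every kernel $\rho$. Second, if a lossless encoder $A$ always outputs $O(n)$ bits, then $\E|A(Y)|\ge H(Y)-O(\log n)$ for every random string $Y\in\Sigma^n$; to see this, condition on the output's length. Third, suppose we receive $O(n)$ characters, each with a distribution whose probabilities are ratios of $O(\log n)$-bit integers. With $O(\log n)$ bits of memory, and in time linear in the input and output, we can encode them in their total self-information plus $O(\log n)$ bits. A decoder that knows each distribution when it is needed recovers the characters in the same order if we use arithmetic coding~\cite{WNC87}, and in reverse order if we use asymmetric numeral systems~\cite{Dud13}.

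We also need two lemmas. A string leaves each context about as often as it enters it, so only about $D$ of its $\sigma N$ counts are free~\cite{Whi55}. The first lemma lets us use this locally. Cutting the de Bruijn graph into small identical pieces is an old idea; see, e.g., Collins et al.~\cite{CDMP92}. The \emph{predecessors} of $w=w_1\cdots w_k$ are the contexts $xw_1\cdots w_{k-1}$.

\begin{lemma}\label{lem:groups}
For every $\eta>0$ there is a $g$ such that the following holds for all $k\ge g$. We can split the contexts into groups of size $\sigma^g$, give each context a level in $\{1,\ldots,g\}$, and call at most an $\eta$ fraction of each group \emph{entrances}, so that if $w$ is not an entrance then all its predecessors are in its group and one level above it.
\end{lemma}

\begin{proof}
Choose $j\ge2$ with $\sigma^{1-j}\le\eta/2$, and then $g>j$ with $(1-\sigma^{-j})^{\lfloor(g-1)/j\rfloor}\le\eta/2$. The level $h$ of $w$ is the position at which the first occurrence of $0^j$ in $w_1\cdots w_g$ ends, or $g$ if there is none. The name of $w$'s group is $w_{h+1}\cdots w_{h+k-g}$, and its index within the group is the string of the other $g$ characters. The index determines $h$, so each pair of a name and an index comes from exactly one context.

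Call $w$ an entrance if $h=g$ or $w$ starts with $0^{j-1}$. By our choice of $j$ and $g$, this holds for at most an $\eta$ fraction of the indices. If $w$ is not an entrance, then in each predecessor the first occurrence of $0^j$ ends at $h+1\le g$, so the predecessor has the same name. \qed
\end{proof}

The second lemma says that uncertain counts have a score that can be correlated with a random direction. It is a relative of Sudakov's minoration, proved by coupling one coordinate at a time in the manner of Marton~\cite{Mar86}.

\begin{lemma}\label{lem:signs}
Let $\eta$, $g$ and $k$ be as in Lemma~\ref{lem:groups}. Let $U$ and $Z$ be random variables with finite ranges, where $Z$ is a balanced vector with $\E Z(w)\le M$ for all $w$ and some $M\ge1$. Let $\rho$ be a kernel determined by $U$. Then there is a random $\xi\in\{-1,1\}^D$, uniform and independent of $U$ but not necessarily of $Z$, such that $\E\langle\xi,S_\rho(Z)\rangle\ge0$ and
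\[
 H(Z\mid U)\le D\log\left(1+\frac{\E\langle\xi,S_\rho(Z)\rangle}{D}\right)+\eta N\log M+O(D).
\]
The hidden constant does not depend on $\eta$.
\end{lemma}

\begin{proof}
Recall that an integer random variable $Y$ has entropy at most $\log(1+\E|Y|)+O(1)$. We reveal $U$ and then visit the contexts in order of decreasing level. At $w$ we reveal $Z(w)$ and then the values $Z(wx)$ for $x\ne0$; these determine $Z(w0)$. If $w$ is an entrance, then $Z(w)$ costs at most $\log M+O(1)$ bits of entropy. Otherwise we already know $\sum_xZ(xw)$, so it costs at most $\log3$.

Let $y_{wx}$ be an integer median of $Z(wx)$ conditioned on everything revealed before it. Let $\xi_{wx}$ be the sign of $Z(wx)-y_{wx}$, with ties broken by fresh randomness so that this sign is conditionally unbiased. Each sign is then unbiased given $U$ and the earlier signs, so $\xi$ is uniform and independent of $U$. Both $y_{wx}$ and $\rho(x|w)Z(w)$ are known before $Z(wx)$ is revealed, so
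\[
 \E\bigl[\xi_{wx}\bigl(Z(wx)-\rho(x|w)Z(w)\bigr)\bigr]=\E|Z(wx)-y_{wx}| .
\]
Revealing $Z(wx)$ costs at most $\log(1+\E|Z(wx)-y_{wx}|)+O(1)$ bits. We sum over these $D$ coordinates and use the concavity of the logarithm. \qed
\end{proof}

In the one-stream model~\cite{GS05,Gag12}, $s$ is on a tape with one character per cell. Passes go alternately from left to right and from right to left, and may overwrite the cells. The output is write-only. An encoder with $m$ bits of memory has at most $2^m$ configurations. For the lower bound, its behaviour may also depend arbitrarily on $n$, $k$, the number of the pass and the position of the head. Time is measured on a RAM with $\Theta(\log n)$-bit words. As in Theorem~\ref{thm:old}, only the encoder's resources are limited, and we let the decoder know the parameters. We can now state the trade-off:

\begin{theorem}\label{thm:main}
For all constants $\sigma\ge2$ and $0<\epsilon<1$ there is a constant $K$ with the following property. Suppose $k$, $p$ and $m$ are given, $D=(\sigma-1)\sigma^k$,
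\[
 m\ge K\log n\qquad\text{and}\qquad K\le pm/D\le(1-\epsilon)\log(n/\sigma^k).
\]
Then a deterministic encoder with $m$ bits of memory, making $p$ alternating passes over one stream in $O(n)$ time each, encodes every $s\in\Sigma^n$ in at most
\[
 nH_k(s)+n\,2^{-(1-\epsilon)pm/D}
\]
bits. However much time it takes, no deterministic encoder with the same memory and passes encodes every $s\in\Sigma^n$ in at most
\[
 nH_k(s)+n\,2^{-(1+\epsilon)pm/D}
\]
bits.
\end{theorem}

\begin{proof}
Write $\mu=pm/D$. The hypotheses give $D\ge pm/\log n\ge K$, so $k$ is large when $K$ is.

We start with the encoder. Apply Lemma~\ref{lem:groups} with $\eta=\epsilon/4$, and let $W=\lfloor(1-\epsilon/2)\mu\rfloor$. Cut $s$ into \emph{phrases} by starting a new one at each position whose context is an entrance. The contexts in a phrase belong to one group and have decreasing levels, so they are distinct and there are at most $g$ of them. At most $k+g$ characters precede the first phrase. We write these characters and the last phrase explicitly, in $O(\log n)$ bits, and ignore them from now on.

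We divide the groups evenly among the passes, and each pass encodes the phrases of its own groups. A window of $O(k+g)$ characters lets it handle one phrase at a time in either direction. It collects each group's phrases into consecutive \emph{batches} of $2^W-1$, the last possibly shorter, and maintains the counts $z(wx)$ of each group's current batch. These counts are less than $2^W$. Since a batch consists of whole phrases, $z(w)=\sum_xz(xw)$ whenever $w$ is not an entrance. We therefore store $z(wx)$ only if $x\ne0$ or $w$ is an entrance. A group's other counts can be recomputed in order of decreasing level, in constant time. The number of phrases in its batch is the sum of $z(w)$ over its entrances. For large $K$ the memory needed is at most
\[
 \lceil\sigma^{k-g}/p\rceil\,\sigma^g(\sigma-1+\eta)W+O(\log n)\le(1-\epsilon/4)m+O(\log n)\le m .
\]

A left-to-right pass uses arithmetic coding. It gives a character $x$ in context $w$ the probability $(z(wx)+1)/(z(w)+\sigma)$, and adds each phrase to the counts after encoding it.

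A right-to-left pass uses asymmetric numeral systems. It first adds the phrase to the counts, and then encodes its characters from last to first with the probabilities $z(wx)/z(w)$. When a batch becomes full, it encodes the group's stored counters, as unbiased bits, before resetting them. At the end it encodes the counters of all its groups.

Every pass finishes by writing the length of its output in a field of $O(\log n)$ bits, so the decoder can separate the $p$ outputs. The decoder rebuilds $s$ from left to right. At the start of a phrase it knows the context, and hence the group and the output to consult. For a left-to-right pass it imitates the encoder. For a right-to-left pass it begins by decoding the final counters, subtracts each phrase after decoding it, and decodes a new set of counters whenever a phrase starts in a group whose counts are all zero.

In either direction, a batch with final counts $z$ costs at most
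\[
 \sum_w\log\frac{z(w)!}{\prod_xz(wx)!}+O(W)\le\sum_{w,x}z(wx)\log\frac{z(w)}{z(wx)}+O(W)
\]
bits, where $w$ ranges over its group. By the log-sum inequality, the sums on the right total at most $nH_k(s)$. There are $O(n2^{-W}+N)$ batches, so the redundancy is $O(nW2^{-W}+NW+p\log n)$. Since $N\le n2^{-\mu}$ and $p\log n\le D\mu$, this is $O(n\mu2^{-(1-\epsilon/2)\mu})$. For large $K$ it is at most $n2^{-(1-\epsilon)\mu}$.

\medskip
For the lower bound, suppose no $K$ works. Then there is a sequence of parameters with $m/\log n\to\infty$ and $\mu\to\infty$, and of encoders $A$ with $|A(s)|\le nH_k(s)+rn$ for all $s$, where
\[
 \lambda=(1+\epsilon)\mu\qquad\text{and}\qquad r=2^{-\lambda}.
\]
Along this sequence $k\to\infty$, $N\le rn$ and $\log n=o(D\lambda)$. In particular $rn+\log n=O(\lambda rn)$. We let $\eta$ tend to $0$ slowly enough that $k\ge g$, so the last two terms in Lemma~\ref{lem:signs} are $o(D\lambda)$ whenever $\log M=O(\lambda)$.

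For $k\le t\le n$, let the \emph{state} $C_t$ consist of the $k$ input characters ending at position $t$ and the $p$ configurations of $A$ at the right boundary of cell $t$. For any random input,
\begin{equation}\label{eq:state}
 H(C_t)\le pm+\log N=\frac{D\lambda}{1+\epsilon}+o(D\lambda).
\end{equation}
States have the usual splicing property of crossing sequences~\cite{Hen65}. Suppose we assemble a string from pieces of other strings, each kept in its original position, and the two strings meeting at each cut have the same state there. Then, by induction on time, $A$ treats each piece exactly as it did in the original string. Each character also keeps its context.

We will choose a random source and show that a typical state holds nearly $D\lambda/2$ bits about the source, as Rissanen's bound~\cite{Ris84} suggests. We will then show that it holds nearly $D\lambda/2$ further bits about the fluctuations of the counts. The second part adds up information over time scales. That idea comes from work on the coin problem~\cite{BGW20,BGL24}, where it gives bounds for approximate counting up to constant factors.

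\medskip\noindent\emph{Step 1: the source.}
Fix an integer $q$ with $(1-1/q)(1+\epsilon)>1$. Let $\tau_j=\lceil2^{\lambda(1-j/q)}\rceil$ for $1\le j\le q$, and let $Q=\lceil\sqrt{\tau_1}\rceil$. Choose $V$ uniformly among the integer vectors indexed by $\Sigma^{k+1}$ that have coordinates in $[Q,3Q]$ and satisfy $V(w)=\sum_xV(xw)$ for all $w$.

To count these, classify the $(Q+1)^{\sigma N}$ integer vectors $v$ with coordinates in $[0,Q]$ by the $N$ differences $v(w)-\sum_xv(xw)$. There are at most $(2\sigma Q+1)^N$ classes. Take the largest, subtract one of its members from all of them, and add $2Q$ to every coordinate. The results are possible values of $V$, so
\begin{equation}\label{eq:HV}
 H(V)\ge\tfrac D2\log\tau_1-O(D).
\end{equation}

Let $\theta(x|w)=V(wx)/V(w)$, which is at least $1/(3\sigma)$. The source with kernel $\theta$ has stationary distribution $\pi(w)$ proportional to $V(w)$. Hence $1/(3N)\le\pi(w)\le3/N$ and $\pi(w)\theta(x|w)\ge1/(3\sigma N)$. Let the input $X$ be a stationary sample of length $n$ from this source. Write $S_{a,b}=S_\theta(Z_{a,b})$, and let $L_{a,b}=-\sum_{w,x}Z_{a,b}(wx)\log\theta(x|w)$. Both are additive over adjacent intervals, and $\E L_{k,n}\le H(X\mid V)$. We claim that if $b-a=\tau N$ with $\tau\ge1$, then
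\begin{align}
 \E\|S_{a,b}\|_1&=O(D\sqrt\tau),\label{eq:small}\\
 H(Z_{a,b}\mid V,X_{\le a})&\ge\tfrac D2\log\tau-O(D),\label{eq:spread}\\
 I(V;Z_{a,b})&\ge\tfrac D2\log\tau_1-o(D\lambda)\qquad\text{if }\tau=\tau_1.\label{eq:learn}
\end{align}
Each coordinate of $S_{a,b}$ is a sum of martingale differences, with variance at most $\E Z_{a,b}(w)\le3\tau$. This gives~\eqref{eq:small}.

For the other two claims we show that contexts are seldom visited too rarely, using the standard flow bound on hitting times. Fix $V$ and $w$. Let $f(u)$ be the expected number of steps from context $u$ to $w$. Let $F=\sum_u\pi(u)f(u)$ and $G=\sum_{u,x}(f(u)-f(u'))^2$, where $u'$ is the context reached from $u$ by $x$. We have $f(w)=0$, and $f(u)-\sum_x\theta(x|u)f(u')=1$ for $u\ne w$. Multiplying by $\pi(u)f(u)$, summing and using stationarity,
\[
 F=\tfrac12\sum_{u,x}\pi(u)\theta(x|u)\bigl(f(u)-f(u')\bigr)^2\ge\frac{G}{6\sigma N}.
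\]
Now walk from a uniformly random context to $w$ by appending the characters of $w$. The $i$th step is uniform over $\sigma^{k-i+1}$ pairs $(u,x)$, so its expected absolute change to $f$ is at most $(G/\sigma^{k-i+1})^{1/2}$. Thus the unweighted average of $f$ is $O(\sqrt G)$. It follows that $F=O(\sqrt{NF})$, so $F=O(N)$. Each return to $w$ takes $1/\pi(w)\le3N$ steps in expectation, so Markov's inequality gives
\begin{equation}\label{eq:tail}
 \Pr[Z_{a,b}(w)<j\mid V]=O(j/\tau)\qquad\text{for all integers }j\ge1.
\end{equation}
In particular $\E\log(1+Z_{a,b}(w))\ge\log\tau-O(1)$.

Given $V$ and $X_{\le a}$, we can generate the rest of $X$ from independent lists, one for each context $w$, of independent samples from $\theta(\cdot|w)$. The event $Z_{a,b}=z$ requires, for every $w$, that the first $z(w)$ samples in $w$'s list have the counts $z(wx)$. By the usual bound on the largest multinomial probability, it has probability at most $\prod_wO\bigl((1+z(w))^{-(\sigma-1)/2}\bigr)$. Taking logarithms and expectations gives~\eqref{eq:spread}.

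Finally, let $\tau=\tau_1$ and $\rho(x|w)=Z_{a,b}(wx)/Z_{a,b}(w)$, with $\rho(\cdot|w)$ uniform if $Z_{a,b}(w)=0$. That event contributes $O(1/\tau_1)$ to $\E|\rho(x|w)-\theta(x|w)|$. By Doob's inequality for the first $2j$ samples in $w$'s list, Cauchy--Schwarz and~\eqref{eq:tail}, the event $j\le Z_{a,b}(w)<2j$ contributes $O\bigl(j^{-1/2}\min(1,j/\tau_1)^{1/2}\bigr)$. Summing over powers of two $j$ gives $\E|\rho(x|w)-\theta(x|w)|=O(\lambda/\sqrt{\tau_1})$. The coordinates of $S_\rho(V)$ are $V(w)(\theta(x|w)-\rho(x|w))$, so $\E\|S_\rho(V)\|_1=O(D\lambda)$. Lemma~\ref{lem:signs}, applied to the balanced vector $V$ with $U=Z_{a,b}$, gives $H(V\mid Z_{a,b})=o(D\lambda)$. With~\eqref{eq:HV} this proves~\eqref{eq:learn}.

\medskip\noindent\emph{Step 2: a typical state knows the source.}
Let $T=\tau_1N$. Let $t_0<\cdots<t_l$ be the positions in $[k,n]$ in one residue class modulo $T$, and cut $X$ at them. Let $\Pi_0,\ldots,\Pi_{l+1}$ be the pieces, where for $i\le l$ we include the state $C_{t_i}$ in $\Pi_i$. We build a random string $Y$ piece by piece. Its first piece is distributed as $\Pi_0$. Each later piece is drawn from the distribution of $\Pi_i$ conditioned only on $C_{t_{i-1}}$ being the state just drawn.

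By splicing, the states drawn are the true states of $A$ on $Y$. They are therefore determined by $Y$, and
\[
 H(Y)=H(\Pi_0)+\sum_{i\ge1}H(\Pi_i\mid C_{t_{i-1}}).
\]
By the chain rule, $H(X\mid V)\le H(\Pi_0)+\sum_{i\ge1}H(\Pi_i\mid C_{t_{i-1}},V)$. Each piece, together with the states at its cuts, has the same distribution in $Y$ as in $X$, and these determine how many bits $A$ outputs over it. Hence, using~\eqref{eq:pinsker},
\[
 H(Y)-O(\log n)\le\E|A(Y)|=\E|A(X)|\le H(X\mid V)+rn .
\]
Together these give $\sum_{i\ge1}I(V;\Pi_i\mid C_{t_{i-1}})=O(\lambda rn)$. Summing over the residue classes,
\[
 \sum_{t=k}^{n-T}I(V;Z_{t,t+T}\mid C_t)=O(T\lambda rn)=o(nD\lambda),
\]
because $r\tau_1\to0$. Now $I(V;C_t)\ge I(V;Z_{t,t+T})-I(V;Z_{t,t+T}\mid C_t)$. By~\eqref{eq:learn}, on average over any set of at least $n/2$ positions $t\in[k,n-T]$,
\begin{equation}\label{eq:first}
 I(V;C_t)\ge\tfrac D2\log\tau_1-o(D\lambda).
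\end{equation}

\medskip\noindent\emph{Step 3: two states nearly determine the score between them.}
For $k\le a<c\le n$, let $U_{a,c}$ consist of $V$, $C_a$, $C_c$, $\lfloor nL_{a,c}\rfloor$ and the number of bits $A$ outputs over the cells in $(a,c]$. The last two components take $O(\log n)$ bits. Let $\xi$ be uniform on $\{-1,1\}^D$ and independent of $(V,X)$, and define
\[
 \omega_{a,c}=\E\max_y\,\langle\xi,S_{a,c}(y)\rangle ,
\]
where $y$ ranges over the strings in $\Sigma^n$ that, with the same $V$, give the same $U_{a,c}$ as $X$. The maximum is a function of $U_{a,c}$ and $\xi$. Since $y=X$ is allowed, $\omega_{a,c}\ge0$.

Take any family of disjoint intervals $(a,c]$. On each of them replace $X$ by a maximizing $y$, using the same $\xi$ throughout, and call the result $X'$. By splicing, $|A(X')|=|A(X)|$ and $L_{k,n}(X')\le L_{k,n}(X)+1$. The guarantee for $X'$ and~\eqref{eq:pinsker} give
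\[
 |A(X)|\le L_{k,n}(X)+1+rn-\frac{\|S_{k,n}(X')\|_1^2}{2n}.
\]
But $\E|A(X)|\ge H(X)-O(\log n)\ge\E L_{k,n}(X)-O(\log n)$. It follows that $\E\|S_{k,n}(X')\|_1=O(n\sqrt{\lambda r})$. The score of the unchanged positions is independent of $\xi$, so the sum of $\omega_{a,c}$ over the family equals $\E\langle\xi,S_{k,n}(X')\rangle$, which is $O(n\sqrt{\lambda r})$. The intervals of length $\ell$ split into $\ell$ families of disjoint intervals. Hence, on average over any set of at least $n/2$ positions $a\in[k,n-\ell]$,
\begin{equation}\label{eq:width}
 \omega_{a,a+\ell}=O(\ell\sqrt{\lambda r}).
\end{equation}

\medskip\noindent\emph{Step 4: a typical state knows the fluctuations.}
Let $J=\lceil\lambda\rceil$. Independently and uniformly choose $a_1\in\{k,\ldots,k+\lfloor n/2\rfloor\}$ and $i_1,\ldots,i_{q-1}\in\{1,\ldots,J\}$. Put $a_{j+1}=a_j+i_j\tau_jN$ and $c=a_q$. Since $J\tau_1N=o(n)$, eventually $c\le n-T$. Entropies below are computed for fixed positions, and ``on average'' refers to these choices.

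Fix $j<q$ and write $a=a_j$ and $b=a_{j+1}$. By splicing, the strings with a given value of $C_b$ are the concatenations of a set of prefixes, all ending in the same $k$ characters, with a set of suffixes. So $X_{\le b}$ and $X_{>b}$ are independent given $V$ and $C_b$. Moreover, $C_b$ and $X_{\le b}$ determine $C_a$ and $Z_{a,b}$, while $C_b$ and $X_{>b}$ determine $C_c$. Thus $H(C_c\mid V,C_b)\le H(C_c\mid V,C_a,Z_{a,b})$, and
\begin{multline}\label{eq:chain}
 H(C_c\mid V,C_a)-H(C_c\mid V,C_b)\\
 \ge H(Z_{a,b}\mid V,C_a)-H(Z_{a,b}\mid V,C_a,C_c).
\end{multline}

Consider the first term on the right. With several passes $C_a$ can depend on what follows position $a$, which is why we made $i_j$ random. Let $b_i=a+i\tau_jN$. When $i_j=i$, conditioning also on $X_{\le b_{i-1}}$ and using~\eqref{eq:spread} gives
\[
 H(Z_{a,b}\mid V,C_a)\ge\tfrac D2\log\tau_j-O(D)-I(C_a;X_{\le b_i}\mid V,X_{\le b_{i-1}}).
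\]
The subtracted mutual informations sum over $i\le J$ to at most $H(C_a)=O(D\lambda)$. Since $i_j$ is independent of $a$, the first term is on average at least $\frac D2\log\tau_j-O(D)$.

The second term is at most $H(Z_{a,b}\mid U_{a,c})+O(\log n)$. Apply Lemma~\ref{lem:signs} to $Z_{a,b}$ with $U=U_{a,c}$ and $\rho=\theta$. The signs it provides are uniform and independent of $U_{a,c}$, and $S_{a,b}=S_{a,c}-S_{b,c}$, so
\[
 \E\langle\xi,S_{a,b}\rangle\le\omega_{a,c}+\E\|S_{b,c}\|_1 .
\]
We have $c-a=O(\lambda\tau_jN)$ and $c-b=O(\lambda\tau_{j+1}N)$. Also $\tau_j\sqrt r=O(\sqrt{\tau_{j+1}})$, because $2j\ge j+1$. For fixed $i_1,\ldots,i_{q-1}$, the position $a$ is uniform over at least $n/2$ values. By~\eqref{eq:width} and~\eqref{eq:small}, the right side above is therefore $O(D\lambda^{3/2}\sqrt{\tau_{j+1}})$ on average. By Lemma~\ref{lem:signs} and concavity, the second term is on average at most $\frac D2\log\tau_{j+1}+o(D\lambda)$.

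We now sum~\eqref{eq:chain} over $j<q$. Both sides telescope and $\tau_q=1$, so on average
\[
 H(C_c\mid V)\ge H(C_c\mid V,C_{a_1})\ge\tfrac D2\log\tau_1-o(D\lambda).
\]
Inequality~\eqref{eq:first} applies to $c$ for each choice of $i_1,\ldots,i_{q-1}$. Hence, on average,
\[
 H(C_c)=I(V;C_c)+H(C_c\mid V)\ge(1-1/q-o(1))D\lambda .
\]
By our choice of $q$ this contradicts~\eqref{eq:state}. \qed
\end{proof}

Our encoder is tuned to one value of $k$, but when $p=1$ and $m=\Theta(n^\alpha)$ it can keep Theorem~\ref{thm:old}'s guarantee for all other orders as well, still in linear time. We may assume the $\epsilon$ of that theorem is less than $\alpha$. Gagie's encoder compresses blocks of about $n^{\alpha-\epsilon/2}$ characters separately, in $o(m)$ bits of memory, so we have room to buffer each block and compute both costs to within a bit. We send his encoding of the block, preceded by its length, whenever that saves more than $2\log n$ bits. We announce this with a flag of probability $1/n$, and update our counters in either case. The total exceeds our bound by $O(\log n)$ bits and his by $O(\log n)$ bits per block, and both excesses are absorbed.

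Our encoder never writes on the tape and works whatever the directions of its passes. The lower bound, however, counts a rewind as a pass. If all passes go from left to right and rewinds are free, it applies with $2p-1$ in place of $p$. In that model, for $p>1$, we determine the exponent only to within a factor of $2-1/p$.

A second stream changes the picture. With it, $O(\log n)$ bits of memory and $k=O(\log n)$, we can tag each character with its context and stably radix sort the characters by their tags in $O(\log n)$ passes. Encoding one context at a time then takes $nH_k(s)+O(\sigma^k\log n)$ bits; this is essentially the use of the Schindler Transform in~\cite{Gag07b}. Our last theorem shows that so many passes are necessary. Here the streams are tapes over a constant-size alphabet, the first holds $s$ just to the right of its head, and the others start blank. The output is write-only, head positions are not free information, and the number of passes is one more than the total number of head reversals. The proof combines the dependency analysis of Grohe and Schweikardt~\cite{GS05} and Beame and Huynh~\cite{BH08} with the polynomial designs of Nisan and Wigderson~\cite{NW94}.

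\begin{theorem}\label{thm:streams}
Fix $\sigma\ge2$, a number $t$ of read/write streams, and constants $0<\alpha<1$, $\kappa>\alpha$ and $\beta<1$. Let $k=\lceil\kappa\log_\sigma n\rceil$. A deterministic encoder with $t$ streams and $O(n^\alpha)$ bits of memory that encodes every $s\in\Sigma^n$ in $O(nH_k(s)+n^\beta)$ bits makes $\Omega(\log n)$ passes in the worst case, however much time it takes.
\end{theorem}

Taking $\kappa=\alpha+\epsilon/2$ and $\beta=1-\epsilon/2$ extends the lower bound of Theorem~\ref{thm:old} as promised. Gagie's question~\cite[Section~4]{Gag12} concerns ``entropy-only'' bounds $O(nH_k^*(s))+g_k$ holding for all $k$, where Manzini's modified entropy satisfies $nH^*_k(s)\le nH_k(s)+O(\sigma^k\log n)$. Taking $\kappa$ small shows that, with polylogarithmic memory, these need $\Omega(\log n)$ passes whenever $g_k=2^{O(k)}$.

\begin{proof}
Choose $\delta>0$ with $\alpha+4\delta<\min(\kappa,1)$ and $\beta<1-\delta$. Let $P$ be a prime between $n^\delta$ and $4n^\delta$, and let $\ell=\lceil n^{\alpha+\delta}\rceil$, $B=\lfloor n/(P\ell)\rfloor$ and $d=\lceil1/\delta\rceil$. Draw a dictionary of $P^2$ independent uniform words of length $\ell$, indexed by $\mathbb{F}_P^2$. Fix distinct polynomials $f_1,\ldots,f_B$ over $\mathbb{F}_P$ of degree less than $d$. Block $i$ is the concatenation of the words with indices $(u,f_i(u))$ for $u\in\mathbb{F}_P$, so any two blocks have fewer than $d$ indices in common. The input $X$ is the concatenation of the blocks, padded with zeros to length $n$.

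Call a position \emph{bad} if it is in the padding, or is among the first $k$ of a word, or its context occurs at two places in the dictionary. Two distinct places, even overlapping ones, hold the same $k$-tuple with probability $\sigma^{-k}$. The expected number of bad positions is thus at most
\[
 P\ell+nk/\ell+nP^2\ell\sigma^{-k}=O(n^{1-\delta}\log n).
\]
At all other positions the context determines the character. Apply~\eqref{eq:pinsker} with a kernel that gives that character probability $1-1/n$ and divides the rest equally. This shows $\E[nH_k(X)]=O(n^{1-\delta}\log^2n)$. So with probability at least $1/2$, the encoding of $X$ has $O(n^{1-\delta}\log^2n)$ bits.

Suppose the encoder has $m=O(n^\alpha)$ bits of memory and always makes at most $p=\lfloor\gamma\log n\rfloor$ passes, for a small constant $\gamma>0$. Its run splits into at most $p$ \emph{phases} in which every head moves monotonically. We regard a cell as read when a head arrives at it and as written when the head leaves it. A \emph{snapshot} consists of the memory, the head positions and the symbols under the heads. Within a phase, the encoder cannot take more than $2^{O(m)}$ consecutive steps without a head arriving at an input cell or a previously visited cell, since it would then loop forever. The run therefore has at most $n2^{O(pm)}$ steps, and a snapshot takes $O(n^\alpha\log n)$ bits.

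We divide the phases into \emph{stints} and give each cell an \emph{owner}. Initially the cells of a block are owned by that block, and the padding and blank cells by a dummy owner. Later, a cell is owned by the last stint during which a head left it. Each phase is divided greedily into maximal runs of steps in which each head arrives only at cells with a single owner. These owners, at most one per head, are the stint's \emph{parents}. A parent that is a stint belongs to an earlier phase.

Within a phase, a new stint starts only when a head crosses a boundary between cells that had different owners when the phase began, and each such boundary is crossed at most once. Each stint creates at most $2t$ new boundaries. It follows that there are at most $B2^{O(p)}$ stints, each with at most $2^{O(p)}$ ancestors. Hence at least half the blocks are ancestors of at most $2^{O(p)}$ stints each; we call these blocks \emph{light}.

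A stint's \emph{record} lists its serial number, its parents, its first and last snapshots, its duration and the number of bits it outputs. The \emph{view} of a light block $i$ consists of the records of the stints descended from $i$ and of all the stints that are their ancestors. The other blocks named in the view are the \emph{neighbours} of $i$. Thus two light blocks are neighbours exactly when they have a common descendant. For small enough $\gamma$, each view has at most $\Delta=n^{\delta/2}$ records and at most $\Delta$ neighbours.

Given the view of $i$, the contents of its neighbours and any $y\in\Sigma^{P\ell}$, we can replay the stints in the view in order, with $y$ in place of block $i$. Each stint starts from its recorded first snapshot, runs for its recorded duration, and reads the cells supplied by its parents in the replay. Let $\mathcal Y_i$ be the set of $y$ for which every replayed stint moves its heads monotonically to its recorded last snapshot and outputs the recorded number of bits. The true content of block $i$ is in $\mathcal Y_i$.

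We claim that, with probability $1-o(1)$, every light block has $|\mathcal Y_i|\ge\sigma^{P\ell/4}$. Fix $i$ and any candidate for its view, and condition only on the contents of the neighbours that this candidate names. This fixes the set $\mathcal Y$ that the candidate defines. It fixes at most $d\Delta\le P/2$ of block $i$'s words, so the block is still uniform over at least $\sigma^{P\ell/2}$ strings. The probability that it lies in $\mathcal Y$ while $|\mathcal Y|<\sigma^{P\ell/4}$ is therefore at most $\sigma^{-P\ell/4}$. There are only $B2^{O(\Delta n^\alpha\log n)}=2^{o(P\ell)}$ choices of $i$ and the candidate, so the claim follows by the union bound.

Fix a dictionary for which the claim holds and the encoding has $O(n^{1-\delta}\log^2n)$ bits. Greedily choose at least $B/(2\Delta+2)$ light blocks, no two of them neighbours, and replace each chosen block $i$ by an arbitrary member of $\mathcal Y_i$. Every stint descends from at most one chosen block. By induction on the stints, one that descends from a chosen block behaves as in that block's replay, and any other behaves as it did originally. So the length of the encoding does not change. We obtain $\sigma^{\Omega(n/\Delta)}$ strings whose encodings are distinct and have the same length as that of $X$. This length is then $\Omega(n^{1-\delta/2})$, a contradiction. \qed
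\end{proof}

\end{document}
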